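# Random projections, minimax entropy, and the number of constraints needed for networks of neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum entropy model for $N$ neurons can match only a limited number of measurements, and the minimax entropy principle tells us to search for the most informative ones. We prove that for models built on projections, and at the level of entropy per neuron, random choice can replace this search. We match the mean activities and one Fourier coefficient of the distribution along each of $M$ Gaussian random projections. For any data distribution, and up to any fixed error per neuron, $M=O(N)$ such constraints do as well as the best model with a fixed number of optimized projections and a potential of bounded slope. Likewise, $M=O(KN)$ constraints compete with every pairwise model whose couplings have rank $K$ and bounded norm. Behind these results is a general law: $M$ exact constraints are worth as much as knowing the correlations of all orders to a weighted root-mean-square accuracy of order $\sqrt{N/M}$. The upper bound on the entropy in this law always holds. The lower bound holds at large $N$ if each neuron has some private noise and $M\le N^2/\ln^2N$. Under the same conditions, a model fitted exactly to $T$ independent samples generalizes without regularization when $T\gg M/N+\ln N$, and it collapses onto the samples when $T\ll M/N$.

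## I. Introduction

Experiments now follow thousands of neurons at once, but recordings have not grown longer in proportion. A statistical description of these populations therefore has to rest on a small fraction of what could be measured.

We write the state of the network as $\boldsymbol s\in\{-1,1\}^N$ and its distribution as $P$. The maximum entropy method selects a list of observables and builds the most random distribution that reproduces their averages. With mean activities and all pairwise correlations this has worked well for $N\sim100$ [1,2], at the price of $\sim N^2$ measurements. Di Carlo, Mignacco, Lynn, and Bialek [3,4] asked which $O(N)$ observables should be used instead, when neither symmetry nor locality suggests an answer.

The principled proposal is to choose the observables that make the maximum entropy smallest [5,6]. This minimax problem can be solved over trees of pairwise correlations [7], but in general it is a difficult search. Reference [3] considers projections of the activity. It finds that the covariance of up to 30 random projections says almost nothing, and that matching the variance along informative projections drives the model toward a first-order transition. Matching the whole distribution along a well chosen projection succeeds. On the other hand, Maoz et al. [8] found empirically that large numbers of sparse, thresholded random projections give very good models.

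Here we determine what random projections are worth. The answer involves the following regimes, stated informally for noisy data and $M\le N^2/\ln^2N$.

| Number of random constraints | Behavior of the model, per neuron |
|---|---|
| $M\ll N$ | No better than independent neurons |
| $M$ a large multiple of $N$ | Equivalent to many optimized projections with a potential of bounded slope |
| $M$ a large multiple of $KN$ | At least as good as any bounded pairwise model of rank $K$ |
| $M\ll NT$, with $T\gg\ln N$ samples | Can be fitted exactly without overfitting |
| $M\gg NT$ | Collapses onto the samples |

Our upper bound on the entropy is a short application of the random feature argument of Rahimi and Recht [9], combined with the duality between inexact constraints and regularization [10]. Random features have been used to approximate regularized kernel exponential families [11], and to learn mixtures when the model class is specified in advance [12]. Our model has no regularization and no specified class, and its constraints are exact. Most of the work goes into showing that exact matching extracts no more information than the upper bound suggests, and that it is stable against sampling errors.

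In §II we formulate the model and prove the entropy law. In §III we compare random and optimal projections, and in §IV we treat finite samples. Three technical results are proved in the Appendices.

## II. Random constraints and the accuracy of correlations

In this section we bound the entropy of the random model, from above and from below, by one deterministic function of the data.

### A. Formulating the model

Let $w_1,\dots,w_M$ be independent Gaussian vectors with mean zero and covariance $\mathbb I/N$, drawn independently of $P$. Define
$$\varphi_a=w_a\cdot\boldsymbol s,\qquad f_a=e^{i\varphi_a}.$$
The average $\langle f_a\rangle_P$ is one Fourier coefficient of the distribution of $\varphi_a$.

Let $\mathcal Q$ be the set of distributions with the same means $\mu_j=\langle s_j\rangle_P$ as the data. Our model $P_M$ maximizes the entropy $S[Q]$ over $Q\in\mathcal Q$, subject to $\langle f_a\rangle_Q=\langle f_a\rangle_P$ for all $a$. When $P$ has full support, the energy of this model is
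$$E(\boldsymbol s)=-\sum_jh_js_j-F_\lambda(\boldsymbol s),\qquad F_\lambda=\mathrm{Re}\sum_{a=1}^M\lambda_af_a. \tag{1}$$
There are $N+2M$ real parameters, and the weights are not fitted. We write $S_M=S[P_M]$, and $S_0$ for the entropy of the independent model. As usual, $S_M-S[P]$ is the Kullback–Leibler divergence of the model from the data.

We call $P$ **$\eta$-noisy** if $\boldsymbol s$ can be generated from some random $\boldsymbol x\in\{-1,1\}^N$ by replacing each coordinate, independently with probability $\eta$, by a fair coin. The distribution of $\boldsymbol x$ is arbitrary, and $\eta>0$ can be any fixed number.

Entropies are in nats, and $\mathbb E$ denotes an average over the weights. Vector norms are written $|\cdot|_p$. The operator, Frobenius, and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Unnamed constants $c,C$ may depend on $\eta$ and on an accuracy $\epsilon$, but not on $N$, $M$, or $P$. Terms $o(1)$ vanish as $N\to\infty$, uniformly in $M$ and $P$.

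### B. The entropy law

We measure the difference between two distributions by
$$d(P,Q)^2=\mathbb E\left|\langle e^{iw\cdot\boldsymbol s}\rangle_P-\langle e^{iw\cdot\boldsymbol s}\rangle_Q\right|^2 .$$
This is a maximum mean discrepancy [13], with kernel $\mathbb E\,e^{iw\cdot(\boldsymbol s-\boldsymbol s')}=e^{q-1}$, where $q=\boldsymbol s\cdot\boldsymbol s'/N$. Expanding the exponential gives
$$d(P,Q)^2=\frac1e\sum_{k\ge1}\frac1{k!\,N^k}\sum_{j_1,\dots,j_k}\big(\langle s_{j_1}\cdots s_{j_k}\rangle_P-\langle s_{j_1}\cdots s_{j_k}\rangle_Q\big)^2. \tag{2}$$
Thus $d$ is a root-mean-square error in the correlations, with weight $1/k!$ on order $k$. For a polynomial $p=N^{-k/2}\sum\mathcal T_{j_1\dots j_k}s_{j_1}\cdots s_{j_k}$, the Cauchy–Schwarz inequality gives
$$|\langle p\rangle_P-\langle p\rangle_Q|\le\sqrt{e\,k!}\;\|\mathcal T\|_F\;d(P,Q). \tag{3}$$

The maximum entropy consistent with knowing the correlations to accuracy $r$ is
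$$\Sigma(r)=\max\{S[Q]:Q\in\mathcal Q,\ d(P,Q)\le r\}.$$
It rises from $\Sigma(0)=S[P]$ to $S_0$, which it equals for $r\ge2$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$.*

*(a) For every $P$, $N$, and $M$, with probability at least $1-\epsilon$,*
$$S_M\le\Sigma\big(7\epsilon^{-1}\sqrt{N/M}\big).$$

*(b) There are $c>0$ and $N_0$, depending only on $\epsilon$ and $\eta$, such that if $P$ is $\eta$-noisy, $N\ge N_0$, and $M\le N^2/\ln^2N$, then with probability at least $1-\epsilon$,*
$$S_M\ge\Sigma\big(c\sqrt{N/M}\big)-\epsilon N.$$

In particular, $o(N)$ random constraints remove only $o(N)$ entropy from the independent model of noisy data.

Both parts use the dual problem. For a real function $F$ of the state, put
$$\Gamma(F)=\max_{Q\in\mathcal Q}\big\{S[Q]+\langle F\rangle_Q\big\}-\langle F\rangle_P .$$
Then $\Gamma\ge0$ and $|\Gamma(F)-\Gamma(F')|\le2\max|F-F'|$. For a complex function $\psi(w)$ with $\|\psi\|^2=\mathbb E|\psi|^2<\infty$, let $F_\psi(\boldsymbol s)=\mathrm{Re}\,\mathbb E[\psi(w)e^{iw\cdot\boldsymbol s}]$. Since $\mathcal Q$ is compact and convex and the entropy is concave, the minimax theorem gives
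$$S_M=\inf_\lambda\Gamma(F_\lambda),\qquad\Sigma(r)=\inf_\psi\big\{\Gamma(F_\psi)+r\|\psi\|\big\}. \tag{4}$$

### C. The upper bound

Set $r=7\epsilon^{-1}\sqrt{N/M}$. The second objective in Eq (4) is convex, continuous, and coercive, so it has a minimizer $\psi$. Choose $\lambda_a=\psi(w_a)/M$. Then $F_\lambda(\boldsymbol s)$ is an average of $M$ independent terms with mean $F_\psi(\boldsymbol s)$. Symmetrization and the maximal inequality for $2^N$ Rademacher sums [14] give
$$\mathbb E\max_{\boldsymbol s}|F_\lambda-F_\psi|\le2\sqrt{\frac{2(N+1)\ln2}{M}}\,\|\psi\|\le\frac72\sqrt{\frac NM}\,\|\psi\|.$$
By Markov's inequality, $2\max|F_\lambda-F_\psi|\le r\|\psi\|$ with probability at least $1-\epsilon$. On this event,
$$S_M\le\Gamma(F_\lambda)\le\Gamma(F_\psi)+r\|\psi\|=\Sigma(r).$$
This proves Theorem 1(a). ∎

Adding constraints can only lower the entropy, so the bound remains true if we match more of the distribution of each $\varphi_a$.

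### D. The lower bound

A distribution close to $P$ satisfies the constraints only approximately. To repair it, we need to know how far the vector $\langle f\rangle=(\langle f_a\rangle)_a$ can be moved. Define
$$\mathcal K_n=\{b:|b|_\infty\le1,\ |b|_2\le\sqrt n\},$$
in $\mathbb C^M$ or $\mathbb R^M$ according to context. Its support function is the norm
$$\|\lambda\|_n=\max_{b\in\mathcal K_n}\mathrm{Re}\sum_a\lambda_ab_a=\min_{\lambda=\lambda'+\lambda''}\big(|\lambda'|_1+\sqrt n\,|\lambda''|_2\big). \tag{5}$$

**Proposition 1.** *There is $c_1=c_1(\eta)\in(0,1]$ with the following property. If $P$ is $\eta$-noisy and $M\le N^2/\ln^2N$, then with probability $1-o(1)$, every $b\in c_1\mathcal K_N$ equals $\langle f\rangle_Q-\langle f\rangle_P$ for some $Q\in\mathcal Q$.*

Such intersections of a cube and a ball are known to lie inside polytopes with independent random vertices [15]. Here the $2^N$ vertices $f(\boldsymbol s)$ are strongly dependent, and the center is set by the data. The proof is in Appendices A and B.

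We also need to move a few constraints by a large amount. Write $\bar\alpha=\max(1,M/N)$. The following is proved in Appendix C.

**Lemma 1.** *Let $P$ be $\eta$-noisy and fix $D\ge1$. There is $A_0=A_0(\eta,D)$ such that, for each $\Lambda$ with $A_0\bar\alpha\le\Lambda\le(DN)^{1/5}$, the following holds with probability $1-o(1)$. For every $Q\in\mathcal Q$, every set $I$ of at most $DN/\Lambda^5$ indices, and all complex $\zeta_a$ of modulus one, there is $R\in\mathcal Q$ with*
$$S[R]\ge S[Q]-\frac{2N}{\Lambda^2},\qquad|\langle f\rangle_R-\langle f\rangle_Q|_2\le\frac{12\sqrt{\bar\alpha N}}\Lambda,$$
$$\mathrm{Re}\,\zeta_a\langle f_a\rangle_R\ge1-\eta/5\quad(a\in I).$$

*Proof of Theorem 1(b).* Put $D=2/c_1+4/c_1^2$ and $\kappa=\lceil D/\epsilon\rceil$. Choose $A\ge A_0$ so that $2/A^2\le\epsilon$ and $12\sqrt{D/A}\le\epsilon$, and define the scales
$$\Lambda_l=(A\bar\alpha)^{5^l},\qquad0\le l\le\kappa.$$
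Let $Q$ attain $\Sigma(c\sqrt{N/M})$, with $c$ to be chosen. This distribution does not depend on the weights. Put $\delta_a=\langle f_a\rangle_Q-\langle f_a\rangle_P$ and $d=d(P,Q)$.

*Step 1: few errors are large.* Use the Hermite expansion $e^{iX}=e^{-1/2}\sum_ki^k\mathrm{He}_k(X)/k!$. The degree $k$ component of $\delta_a$, as a function of $w_a$, has $L^2$ norm at most
$$\min\big(d,\,2/\sqrt{k!}\big)\le\sqrt{2d}\,(k!)^{-1/4}.$$
By Gaussian hypercontractivity [16], its $L^p$ norm is at most $(p-1)^{k/2}$ times as large. Summing over $k$ gives $\mathbb E|\delta_a|^p\le C_pd^{p/2}$ for every $p\ge2$.

If $M\ge N$, take $p=4(5^\kappa+1)$. The expected number of $a$ with $|\delta_a|>\epsilon/D$ is then at most $Cc^{p/2}N\bar\alpha^{-5^\kappa}$. If $M<N$, this expectation is at most $(D/\epsilon)^2c^2N$, because $\mathbb E|\delta|_2^2=Md^2\le c^2N$. For small enough $c$, Markov's inequality therefore shows that with probability at least $1-2\epsilon$,
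$$|\delta|_2^2\le\epsilon^2N/D,\qquad\#\{a:|\delta_a|>\epsilon/D\}\le\epsilon N/\Lambda_\kappa. \tag{6}$$

Given $\boldsymbol x$, the neurons are independent with means $\pm(1-\eta)$. Hence, with probability $1-o(1)$, for all $a$,
$$|\langle f_a\rangle_P|\le\prod_j(1-\eta\sin^2w_{aj})^{1/2}\le e^{-\eta/4}\le1-\eta/5. \tag{7}$$
We work on the event where Eqs (6, 7) and Proposition 1 hold, and where Lemma 1 holds for each $\Lambda_l\le(DN)^{1/5}$. Fix any $\lambda\in\mathbb C^M$.

*Step 2: the couplings can be assumed small.* Proposition 1 gives $\Gamma(F_\lambda)\ge c_1\|\lambda\|_N$. This exceeds $S[Q]$ unless $\|\lambda\|_N\le N/c_1$, which we now assume. For the optimal decomposition in Eq (5),
$$\sum_a\min(|\lambda_a|,|\lambda_a|^2)\le\sum_a\big(2|\lambda_a'|+4|\lambda_a''|^2\big)\le DN. \tag{8}$$
By the pigeonhole principle, some $\Lambda=\Lambda_l$ with $l<\kappa$ satisfies
$$\sum_{\Lambda<|\lambda_a|\le\Lambda^5}|\lambda_a|\le\epsilon N.$$

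*Step 3: a trial distribution.* The set $I=\{a:|\lambda_a|>\Lambda^5\}$ has at most $DN/\Lambda^5$ elements. If it is empty, put $R=Q$. Otherwise take $R$ from Lemma 1, with $\zeta_a=\lambda_a/|\lambda_a|$. Then
$$\Gamma(F_\lambda)\ge S[Q]-\epsilon N+\mathrm{Re}\sum_a\lambda_a\big(\langle f_a\rangle_R-\langle f_a\rangle_P\big).$$
The terms with $a\in I$ are nonnegative, by Eq (7). Those with $\Lambda<|\lambda_a|\le\Lambda^5$ total at least $-2\epsilon N$. For the remaining terms we use Eqs (6, 8):

- Replacing $R$ by $Q$ changes their sum by at most $\sqrt{D\Lambda N}\cdot12\sqrt{\bar\alpha N}/\Lambda\le\epsilon N$.
- The terms with $|\lambda_a|\le1$ satisfy $\sum|\lambda_a\delta_a|\le\sqrt{DN}\,|\delta|_2\le\epsilon N$.
- The terms with $1<|\lambda_a|\le\Lambda$ satisfy $\sum|\lambda_a\delta_a|\le(\epsilon/D)DN+2\Lambda\epsilon N/\Lambda_\kappa\le3\epsilon N$.

Thus $\Gamma(F_\lambda)\ge S[Q]-8\epsilon N$ for all $\lambda$, with probability at least $1-2\epsilon-o(1)$. Equation (4) and a rescaling of $\epsilon$ complete the proof. ∎

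## III. Random versus optimal projections

We now compare the random model with the two classes of projection models in Ref. [3]. We measure the quality of a model $Q$ by its mean code length, $\ell[Q]=-\langle\ln Q\rangle_P$. For a maximum entropy model this equals its entropy, so the minimax principle amounts to minimizing $\ell$ [3,5].

If $Q_F\propto\exp(h\cdot\boldsymbol s+F)$ and $Q\in\mathcal Q$, the Gibbs inequality gives
$$S[Q]\le\ell[Q_F]+\langle F\rangle_P-\langle F\rangle_Q. \tag{9}$$

### A. Hidden variables

Let $Y$ be any random variable jointly distributed with $\boldsymbol s$. Write $m_Y$ and $C_Y$ for the conditional mean and covariance of $\boldsymbol s$, and put $S_{\rm ind}(Y)=\sum_jS(s_j|Y)$.

**Lemma 2.** *If $r^2\ge3\langle\|C_Y\|_{\rm op}\rangle/N$, then $\Sigma(r)\ge S_{\rm ind}(Y)$.*

*Proof.* Let $Q$ make the neurons independent given $Y$, with means $m_Y$. Then $Q\in\mathcal Q$ and $S[Q]\ge S_{\rm ind}(Y)$. Since $d^2$ is jointly convex, it suffices to bound it at a fixed value of $Y$.

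Draw $\boldsymbol s$ and $\boldsymbol s'$ independently, each from either conditional distribution. Their covariances $C,C'$ equal $C_Y$ or its diagonal. Their overlap has mean $\bar q=|m_Y|_2^2/N$ and variance
$$N^{-2}\big(m_Y^TCm_Y+m_Y^TC'm_Y+\mathrm{Tr}\,CC'\big)\le3\|C_Y\|_{\rm op}/N.$$
So $\langle e^{q-1}\rangle-e^{\bar q-1}$ lies between $0$ and $3\|C_Y\|_{\rm op}/2N$. Adding the $PP$ and $QQ$ terms and subtracting twice the $PQ$ term gives $d^2\le3\|C_Y\|_{\rm op}/N$. ∎

### B. Distributional models

A model that matches the joint distribution of $K$ projections has energy
$$E(\boldsymbol s)=-h\cdot\boldsymbol s+NU(V\boldsymbol s/N), \tag{10}$$
where $V$ is a $K\times N$ matrix whose rows have norm at most $\sqrt N$. Let $\ell_{K,L}$ be the infimum of $\ell$ over all $h$, all such $V$, and all $L$-Lipschitz potentials $U$. This is the minimax problem for potentials of bounded slope. Some restriction on $U$ is necessary, since one generic projection distinguishes all $2^N$ states.

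**Theorem 2.** *Fix $\epsilon\in(0,1)$.*

*(a) For every $K$ and $L$ there is $\alpha=\alpha(K,L,\epsilon)$ such that, for all $N$, all $P$, and all $M\ge\alpha N$, we have $S_M\le\ell_{K,L}+\epsilon N$ with probability at least $1-\epsilon$.*

*(b) For every $\alpha$ and $\eta$ there are $K$, $L$, and $N_0$ such that, for all $N\ge N_0$, all $\eta$-noisy $P$, and all $M\le\alpha N$, we have $S_M\ge\ell_{K,L}-\epsilon N$ with probability at least $1-\epsilon$.*

*Proof of (a).* The $L$-Lipschitz functions on $[-1,1]^K$ with $U(0)=0$ form a compact set. Each is therefore within $\epsilon/4$ of one of finitely many polynomials, which depend only on $K$, $L$, and $\epsilon$. Every monomial in the components of $V\boldsymbol s/N$ has $\|\mathcal T\|_F\le1$ in Eq (3). Hence
$$|\langle U\rangle_P-\langle U\rangle_Q|\le\epsilon/2+C(K,L,\epsilon)\,d(P,Q).$$
By Eq (9), $\Sigma(r)\le\ell_{K,L}+\epsilon N$ for all $r\le r_0(K,L,\epsilon)$. Now apply Theorem 1(a).

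*Proof of (b).* We first show that if $Y$ takes at most $K$ values, $0<\gamma\le1/2$, and $L=\mathrm{atanh}(1-\gamma)$, then
$$\ell_{K,L}\le S_{\rm ind}(Y)+\ln K+2\gamma N. \tag{11}$$
Let $Q_y$ be the independent model with means $(1-\gamma)m_y$. Its fields are bounded by $L$. The energy $-\ln\max_yQ_y$ then has the form of Eq (10), with $U$ a minimum of $K$ affine functions of slope $L$, and its partition function is at most $K$. Shrinking a mean by the factor $1-\gamma$ multiplies each single-neuron probability by at least $1-\gamma$. This gives Eq (11).

Next we use the pinning lemma [17,18]: for any distribution on $\{-1,1\}^N$ and any $k\ge1$, there is a set of at most $k$ neurons whose state $Y$ satisfies $\langle\|C_Y\|_F^2\rangle\le2N^2/k$. To see this, note that a random neuron shares at most $\ln2$ of information with $k$ random neurons, and apply the chain rule and Pinsker's inequality.

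Take $c$ from Theorem 1(b) at accuracy $\epsilon/2$, and choose $k$ so that $3\sqrt{2/k}\le c^2/\alpha$. Lemma 2 gives $S_M\ge S_{\rm ind}(Y)-\epsilon N/2$. Equation (11), with $K=2^k$ and $\gamma=\epsilon/8$, finishes the proof. ∎

The random model needs no knowledge of which projections matter. The nonconvex search over $V$ is replaced by one convex problem with $O(N)$ parameters.

### C. Pairwise models

For pairwise models the cost is linear in the rank, even when the rank grows with $N$.

**Corollary 1.** *For every $P$, with probability at least $1-\epsilon$, all models $Q_{h,J}\propto\exp(h\cdot\boldsymbol s+\frac12\boldsymbol s^TJ\boldsymbol s)$ satisfy*
$$S_M\le\ell[Q_{h,J}]+9\epsilon^{-1}\|J\|_F\,N\sqrt{N/M}.$$
*In particular, if $J$ has rank $K$ and $\|J\|_{\rm op}\le L$, the last term is at most $\epsilon N$ once $M\ge81L^2KN/\epsilon^4$.*

*Proof.* Equations (3) and (9) give $\Sigma(r)\le\ell[Q_{h,J}]+\sqrt{e/2}\,N\|J\|_Fr$. Apply Theorem 1(a). ∎

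The order $KN$ cannot be improved. Divide the neurons into $K\le N/\ln^2N$ equal blocks, let each block copy its own fair coin, and add noise $\eta<1$. The covariance has norm at most $N/K$. Lemma 2 with constant $Y$ and Theorem 1(b) then give $S_M\ge N\ln2-\epsilon N$ for $M\le cKN$.

In contrast, take $h=0$, with $J_{jj'}=K/2N$ within blocks and zero between them. This matrix has rank $K$ and norm $1/2$. A normalized sum $X$ of fair coins satisfies $\langle e^{X^2/4}\rangle\le\sqrt2$, so
$$\ell[Q_{0,J}]\le N\ln2-\tfrac14(1-\eta)^2N+\tfrac K2\ln2 .$$
The pairwise model removes an extensive entropy that the random model misses.

### D. A plateau

When collective and local correlations are well separated, the two sides of Theorem 1 meet.

**Corollary 2.** *Consider a sequence of $\eta$-noisy populations with latent variables $z$. Suppose that $\langle\|C_z\|_{\rm op}\rangle$ is bounded. Suppose also that, for each $\gamma>0$, the vectors $m_z$ can be covered by a bounded number of balls of radius $\gamma\sqrt N$. If $M/N\to\infty$ and $M\le N^2/\ln^2N$, then*
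$$S_M=\sum_jS(s_j|z)+o(N)$$
*in probability.*

*Proof.* Since $N/M\gg1/N$, Lemma 2 and Theorem 1(b) give the lower bound. For the upper bound, let $Y$ label a ball containing $m_z$. Then $|m_z-m_Y|_2\le2\gamma\sqrt N$. By uniform continuity of the binary entropy, $[S_{\rm ind}(Y)-S_{\rm ind}(z)]/N$ tends to zero with $\gamma$, uniformly in $N$. Now use Eq (11) and Theorem 2(a). ∎

If the neurons are independent given $z$, then $S[P]\ge\sum_jS(s_j|z)$, and the divergence per neuron between data and model vanishes. If they have additional local correlations, these remain invisible at extensive order throughout the plateau.

## IV. Finite samples

Suppose now that the constraints are measured from $T$ independent samples, with empirical distribution $\hat P$. Let $\hat P_M$ be the model that matches these measurements exactly, and let $\hat S_M$ be its entropy.

The counting argument of Ref. [19] is made in the regime where samples outnumber constraints. Reference [3] instead compares the number of constraints with $NT$. Since $d(P,\hat P)^2$ has mean at most $1/T$, Theorem 1 points to the second scale. For our model, at extensive order, this scale is correct.

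**Theorem 3.** *Fix $\epsilon$ and $\eta$. There are constants $c$, $C$, and $N_0$ such that, for $\eta$-noisy $P$ and $N\ge N_0$, each of the following holds with probability at least $1-\epsilon$ over weights and samples.*

*(a) If $t\ge2$, $M\le N^2/\ln^2N$, and $T\ge Ct^2(M/N+\ln N)$, then $\hat P_M$ has finite couplings, and its code length on new data obeys*
$$S_M\le\ell[\hat P_M]\le\frac{t+1}{t-1}\,S_M.$$

*(b) If $T\le c\min(M/N,\,N)$, then $\hat S_M\le\epsilon N$.*

Together with Theorem 2(a), part (a) shows that $O(N)$ constraints and $O(\ln N)$ samples of noisy data suffice to reach $\ell_{K,L}+\epsilon N$ on new data.

### A. Generalization

Let $y$ and $\hat y$ be the vectors of constrained averages, including the means, under $P$ and $\hat P$. We first show that both points
$$y_\pm=y\pm t(\hat y-y)$$
are realized by probability distributions.

Put $v=\pm2t(\hat\mu-\mu)$ and $\rho=t\sqrt{(M/N+\ln N)/T}$. We can make $\rho$ as small as we wish by choosing the constant in the theorem. The inequalities of Hoeffding and Markov give, with probability at least $1-\epsilon/3$,
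$$|v|_\infty\le C'\rho,\qquad|v|_2^2\le C't^2N/T,\qquad2t(\langle f\rangle_{\hat P}-\langle f\rangle_P)\in C'\rho\,\mathcal K_N .$$

Let $P_v$ make the neurons independent given $\boldsymbol x$, with means $(1-\eta)x_j+v_j$. This is allowed once $|v|_\infty\le\eta$. For independent neurons with means $m_j$,
$$\langle f_a\rangle=\prod_j(\cos w_{aj}+im_j\sin w_{aj}). \tag{12}$$
With probability $1-o(1)$, all $|w_{aj}|\le1/2$. Differentiating Eq (12) along $v$ then gives
$$|\langle f_a\rangle_{P_v}-\langle f_a\rangle_P|\le|w_a\cdot v|+C'\sum_j|v_j|w_{aj}^2 .$$
The vector $v$ is independent of the weights. So the right side has mean square $O(|v|_2^2/N)$, and with probability $1-o(1)$ its maximum over $a$ is $O(|v|_2\sqrt{\ln N/N}+|v|_\infty)$. After enlarging $C'$, and outside a further event of probability $\epsilon/3$, we have $\langle f\rangle_{P_v}-\langle f\rangle_P\in C'\rho\,\mathcal K_N$ for both signs.

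For small $\rho$, Proposition 1 provides $Q\in\mathcal Q$ with
$$\langle f\rangle_Q-\langle f\rangle_P=\pm2t(\langle f\rangle_{\hat P}-\langle f\rangle_P)-(\langle f\rangle_{P_v}-\langle f\rangle_P).$$
The mixture $R_\pm=(Q+P_v)/2$ realizes $y_\pm$.

Since $P$ has full support, $y$ lies in the relative interior of the realizable set. So does $\hat y$, which lies strictly between $y$ and $y_+$. The couplings of $\hat P_M$ are therefore finite.

The function $G=-\ln\hat P_M$ is nonnegative and affine in the constrained observables, with $\langle G\rangle_{\hat P}=\hat S_M$ and $\langle G\rangle_P=\ell[\hat P_M]$. Hence
$$0\le\langle G\rangle_{R_+}=t\hat S_M-(t-1)\,\ell[\hat P_M].$$
Also $y=(t\hat y+y_-)/(t+1)$, so concavity of the entropy gives $S_M\ge t\hat S_M/(t+1)$. These two inequalities give the upper bound in (a). The lower bound holds because $P_M$ minimizes $\ell$ among models of the form of Eq (1). ∎

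### B. Collapse onto the samples

By Theorem 1(a) applied to $\hat P$, it suffices to show that $S[Q]\le\epsilon N$ whenever $d(\hat P,Q)\le r=14\epsilon^{-1}\sqrt{N/M}$. By assumption, $r\sqrt T$ and $T/N$ are as small as we wish.

Write sample $u$ as $\boldsymbol s^u=(1-\eta)\boldsymbol x^u+\xi^u$. Given the $\boldsymbol x^u$, the entries of the $\xi^u$ are independent, bounded, and centered, with variance $\sigma^2=1-(1-\eta)^2$. We use this noise to recognize the samples, by defining
$$g_u(\boldsymbol s)=\frac{\xi^u\cdot\boldsymbol s}{\sigma^2N},\qquad u=1,\dots,T.$$
Standard subgaussian estimates [14] give two facts with probability $1-o(1)$. The matrix with rows $\xi^u$ has norm at most $C\sqrt N$. And, with $e_u$ the unit vectors in $\mathbb R^T$,
$$\max_u|g(\boldsymbol s^u)-e_u|_2\le\zeta=C\sqrt{(T+\ln N)/N}.$$
For the second fact, apply Hoeffding's inequality to $g_u(\boldsymbol s^u)$, and note that the other components are independent and centered once $\boldsymbol s^u$ is fixed.

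Consider the nonnegative polynomials
$$p_1=\sum_ug_u^2,\qquad p_2=\sum_ug_u^2\,(1-\boldsymbol s\cdot\boldsymbol s^u/N).$$
Under $\hat P$ we have $\langle p_1\rangle\ge1-2\zeta$ and $\langle p_2\rangle\le2\zeta^2$. Their quadratic and cubic parts satisfy
$$\|\mathcal T\|_F^2\le\sum_{u,u'}\Big(\frac{\xi^u\cdot\xi^{u'}}{\sigma^4N}\Big)^2\le CT.$$
By Eq (3), $\langle p_1\rangle_Q\ge1-\zeta'$ and $\langle p_2\rangle_Q\le\zeta'$, where $\zeta'=C(\zeta+r\sqrt T)$.

Let $\mathcal N$ be the set of states that have overlap at least $1-\gamma$ with some sample. On $\mathcal N$ we have $p_1\le(1+\zeta+C\sqrt\gamma)^2$, and outside it $p_1\le p_2/\gamma$. Therefore
$$1-\zeta'\le(1+\zeta+C\sqrt\gamma)^2\,Q(\mathcal N)+\zeta'/\gamma .$$
Choosing first $\gamma$ and then $\zeta'$ small makes $Q(\mathcal N)$ as close to one as we wish. Each sample has at most $e^{Nh_2(\gamma/2)}$ states within this overlap, where $h_2$ is the binary entropy. So
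$$S[Q]\le\ln(2T)+Nh_2(\gamma/2)+[1-Q(\mathcal N)]N\ln2\le\epsilon N. \qquad∎$$

## V. Conclusion

Reference [3] asked how to choose $O(N)$ observables for a large network without guidance from symmetry or locality. For the structure that models with a few projections and potentials of bounded slope can capture, one answer is to choose them at random. One optimized projection has $N$ adjustable weights, and for bounded pairwise models it is worth of order $N$ random constraints. In this sense the search for good projections saves at most a constant factor in the number of fitted parameters.

These results have limits. They concern entropy per neuron, and our constants are too large to give numerical predictions for present recordings. The dependence on $K$ is shown to be linear only for pairwise models. The lower bound and the generalization theorem use private noise, one Fourier coefficient per projection, and $M\le N^2/\ln^2N$. Finally, the fitting problem is convex, but we have not shown that its partition function can be evaluated efficiently. A mean-field theory for Eq (1) at $M\propto N$ would address that question.

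## Appendix A: Prescribing many bilinear forms

The next lemma is related to fitting an ellipsoid through random points [20]. We need a version that is uniform in the target values and controls the operator norm. The proof uses the separation into compressible and incompressible vectors from Ref. [21].

**Lemma 3.** *Let $u_a,v_a$, $a\le M$, be independent standard Gaussian vectors in $\mathbb R^n$, with $M\le n^2/\ln n$. There is an absolute $c_0>0$ such that, with probability $1-o(1)$, for every real $b\in c_0\mathcal K_n$ there is a matrix $\Delta$ with $\|\Delta\|_{\rm op}\le1$ and $u_a^T\Delta v_a=nb_a$ for all $a$.*

*Proof.* Let $\mathsf U,\mathsf V$ have rows $u_a,v_a$, let $D_\lambda=\mathrm{diag}(\lambda)$, and put $X(\lambda)=\mathsf U^TD_\lambda\mathsf V$. By comparing support functions, it suffices to prove
$$\|X(\lambda)\|_*\ge c_0n\|\lambda\|_n\quad\text{for all }\lambda\in\mathbb R^M. \tag{A1}$$
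With probability $1-o(1)$, all $|u_a|_2^2$ and $|v_a|_2^2$ lie in $[n/2,2n]$. Failure probabilities below refer to the intersection with this event. We use Gaussian concentration [14] and the fact that $G\mapsto\|BG\|_*$ is $\|B\|_F$-Lipschitz.

*An upper bound.* Fix $\mathsf U$ and a unit vector $\lambda$, so that $\|D_\lambda\mathsf U\|_F\le\sqrt{2n}$. The mean of $\|X(\lambda)\|_*\le\sqrt n\|X(\lambda)\|_F$ is at most $\sqrt2\,n^{3/2}$. So this norm exceeds $3n^{3/2}$ with probability at most $e^{-n^2/4}$. A $\frac12$-net with $5^M$ points gives $\|X(\lambda)\|_*\le6n^{3/2}|\lambda|_2$ for all $\lambda$. Also $\|X(\lambda)\|_*\le2n|\lambda|_1$. By Eq (5),
$$\|X(\lambda)\|_*\le6n\|\lambda\|_n. \tag{A2}$$

*A mean value.* Let $G$ be a standard Gaussian matrix with rows $G_a\in\mathbb R^n$. Let $b$ attain the maximum in Eq (5), with $\lambda_ab_a\ge0$. Then
$$\sum_a\lambda_ab_a|G_a|_2^2\le\|D_\lambda G\|_*\,\|D_bG\|_{\rm op}.$$
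By concavity, the square root of the left side has mean at least $\sqrt{\|\lambda\|_n}\,\mathbb E|G_1|_2\ge\sqrt{n\|\lambda\|_n/2}$. The Chevet–Gordon inequality [22] gives $\mathbb E\|D_bG\|_{\rm op}\le|b|_2+\sqrt n|b|_\infty\le2\sqrt n$. By Cauchy–Schwarz,
$$\mathbb E\|D_\lambda G\|_*\ge\tfrac14\sqrt n\,\|\lambda\|_n. \tag{A3}$$

*One incompressible vector.* Let $\|\lambda\|_n=1$ and $k\le n$. Let $\lambda'$ be $\lambda$ with its $k$ entries of largest magnitude set to zero, and suppose $\|\lambda'\|_n\ge\gamma$. The removed magnitudes sum to at most one, so $|\lambda'|_\infty\le1/k$. Testing Eq (5) with $b=\min(k,\sqrt n/|\lambda'|_2)\,\lambda'$ then gives $|\lambda'|_2^2\le1/k$.

By Eq (A3) and concentration, $\|D_{\lambda'}\mathsf U\|_*\ge\gamma\sqrt n/8$ except with probability $e^{-c\gamma^2nk}$. Fix such a $\mathsf U$. The singular values of $X(\lambda')$ are distributed as those of $D_\sigma G$, where $\sigma\in\mathbb R^n$ lists the singular values of $D_{\lambda'}\mathsf U$. Since $\|\sigma\|_n=|\sigma|_1$, Eq (A3) shows that $\|X(\lambda')\|_*$ has mean at least $\gamma n/32$. Its Lipschitz constant is at most $\sqrt{2n/k}$.

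Given $\mathsf U$, the matrix $X(\lambda)-X(\lambda')$ is independent of the centered Gaussian matrix $X(\lambda')$. By Anderson's inequality, adding it cannot increase the probability of a symmetric convex set. Thus
$$\Pr\big(\|X(\lambda)\|_*\le\gamma n/64\big)\le2e^{-c\gamma^2nk}. \tag{A4}$$

*All vectors.* We prove Eq (A1) successively for vectors with at most $k_0=1$, $k_1=\lceil\sqrt n\rceil$, $k_2=n$, and $k_3=M$ nonzero entries, stopping when all vectors are covered. For $k_0$ it holds with constant $\beta_0=1/2$.

Suppose it holds for $k_l$ with constant $\beta_l\le1$, and put $\gamma=\beta_l/24$. Let $\lambda$ have at most $k_{l+1}$ nonzero entries and $\|\lambda\|_n=1$. Define $\lambda'$ using $k=k_l$. If $\|\lambda'\|_n<\gamma$, then Eq (A2) gives
$$\|X(\lambda)\|_*\ge\beta_ln(1-\gamma)-6n\gamma\ge\beta_ln/2.$$
The remaining vectors contain a $\gamma/768$-net in the norm $\|\cdot\|_n$. In the three steps, the logarithm of its size is $O(\sqrt n\ln n)$, $O(n\ln n)$, and $O(M)$. Each is $o(nk_l)$. Equation (A4), a union bound, and Eq (A2) give the claim with $\beta_{l+1}=\gamma/128$. ∎

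## Appendix B: Moving all the constraints at once

We prove Proposition 1 by introducing correlations among the coins that make up the noise. The construction uses Krivine's device of inverting a nonlinearity entry by entry [23].

**Lemma 4.** *Let $H$ be symmetric with zero diagonal and $\|H\|_{\rm op}\le1$. There is a random sign vector $\boldsymbol y$ with mean zero such that, for all $w$ with $0<|w|_2\le1$,*
$$\langle e^{iw\cdot\boldsymbol y}\rangle=\exp\big(-\tfrac12|w|_2^2-\tfrac18w^THw\big)+O(|w|_\infty/|w|_2).$$
*The implied constant is absolute, and $H=0$ gives independent fair coins.*

*Proof.* Let $\Omega$ have unit diagonal and off-diagonal entries $\mathrm{arcsinh}(eH_{jj'}/4)$. Entrywise powers of $H$ have norm at most one, so $\|\Omega-\mathbb I\|_{\rm op}\le\arcsin(e/4)<1$. Let $g$ be a centered Gaussian vector with covariance $\Omega$. Given $g$, draw the $y_j$ independently with means $\sin g_j$. For $j\ne j'$,
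$$\langle y_jy_{j'}\rangle=e^{-1}\sinh\Omega_{jj'}=H_{jj'}/4 .$$

Put $Z=\sum_jw_j\sin g_j$ and $Z'=\sum_jw_j^2\cos^2g_j$. Expanding each factor of Eq (12) gives
$$\langle e^{iw\cdot\boldsymbol y}|g\rangle=e^{iZ-Z'/2}+O\Big(\sum_j|w_j|^3\Big).$$
By the Gaussian Poincaré inequality, $Z'$ has standard deviation $O(|w|_\infty)$.

For $Z$ we use Theorem 2.2 of Chatterjee [24]. If a $C^2$ function of $g$ has gradient norm at most $\kappa_1$ and Hessian operator norm at most $\kappa_2$, its total variation distance from the Gaussian with the same mean and variance is at most $2\sqrt5\,\|\Omega\|_{\rm op}^{3/2}\kappa_1\kappa_2$ divided by that variance. Here $\kappa_1=|w|_2$, $\kappa_2=|w|_\infty$, and
$$\mathrm{Var}\,Z\ge\big(e^{-1}\sinh1-\tfrac14\big)|w|_2^2\ge|w|_2^2/6 .$$
The lemma follows, because $\mathrm{Var}\,Z+\langle Z'\rangle=\mathrm{Var}(w\cdot\boldsymbol y)=|w|_2^2+w^THw/4$. ∎

*Proof of Proposition 1.* Let $n=\lfloor\eta N/4\rfloor$, and let $B$ be the random set of neurons replaced by coins. If $|B|\ge3n$, split its first $3n$ elements into sets $B_0,B_1,B_2$ of size $n$. Let $u_a$ and $v_a$ be the restrictions of $\sqrt Nw_a$ to $B_1$ and $B_2$.

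Call $B$ *good* if $|B|\ge3n$, the conclusion of Lemma 3 holds, and the squared norm of every $w_a$ on each of $B_0,B_1,B_2$ lies in $[\eta/10,\eta/2]$. Each fixed $B$ with $|B|\ge3n$ is good with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ the weights are such that $B$ is good with probability at least $1/2$. We may also assume that all $|w_{aj}|\le3\sqrt{\ln N/N}$.

Condition on a good $B$ and on all neurons outside $B_1\cup B_2$. Let $\theta_a$ be their contribution to $\varphi_a$, and let $\sigma_a^2$ be the squared norm of $w_a$ on $B_1\cup B_2$. Replace the fair coins on $B_1\cup B_2$ by those of Lemma 4, with
$$H=\begin{pmatrix}0&\Delta\\\Delta^T&0\end{pmatrix}.$$
This leaves all mean activities unchanged. It changes the conditional average of $f_a$ by
$$e^{i\theta_a}\tau_a+O\big(\sqrt{\ln N/N}\big),\qquad\tau_a=e^{-\sigma_a^2/2}\big(e^{-u_a^T\Delta v_a/4N}-1\big).$$
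By Lemma 3, we can choose $\Delta$ to produce any real $\tau\in c\,\mathcal K_N$.

Given $\lambda\in\mathbb C^M$, take a nonnegative $b\in\mathcal K_N$ with $\sum_a|\lambda_a|b_a=\|\lambda\|_N$. Choose $\tau_a=cb_a\cos(\theta_a+\arg\lambda_a)$. The conditional average of $F_\lambda$ then increases by
$$c\sum_a|\lambda_a|b_a\cos^2(\theta_a+\arg\lambda_a)+O\big(|\lambda|_1\sqrt{\ln N/N}\big).$$
Since $|\lambda|_1\le\sqrt{\bar\alpha}\,\|\lambda\|_N$ and $M\le N^2/\ln^2N$, the error is $o(1)\|\lambda\|_N$. Averaging over the coins in $B_0$ gives
$$\langle\cos^2(\theta_a+\arg\lambda_a)\rangle\ge\tfrac12\Big(1-\prod_{j\in B_0}|\cos2w_{aj}|\Big)\ge\tfrac12(1-e^{-\eta/5}).$$

We make no change when $B$ is not good. For every $\lambda$ we have now constructed $Q\in\mathcal Q$ with $\langle F_\lambda\rangle_Q-\langle F_\lambda\rangle_P\ge c_1\|\lambda\|_N$. The set $\{\langle f\rangle_Q-\langle f\rangle_P:Q\in\mathcal Q\}$ is compact and convex, so it contains $c_1\mathcal K_N$. ∎

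## Appendix C: Steering a few projections

*Proof of Lemma 1.* Put $k=\lfloor DN/\Lambda^5\rfloor\ge1$, and let $B$ consist of the first $n=\lceil N/\Lambda^2\rceil$ neurons. Then $cN^{3/5}\le n\le2N/\Lambda^2$. If $A_0$ is large, the following hold with probability $1-o(1)$:

1. The matrix with rows $w_a$ has norm at most $4\sqrt{\bar\alpha}$.
2. For all $a$, $\sum_{j\in B}w_{aj}^2\le2n/N$.
3. For every $z\in\mathbb R^M$ with at most $k$ nonzero entries, $\sum_{j\in B}|\sum_az_aw_{aj}|\ge n|z|_2/(2\sqrt N)$.

The first two are standard. For the third, fix the support of $z$. For a standard Gaussian $n\times k$ matrix $G$, the quantity $\min_{|z|_2=1}|Gz|_1$ is $\sqrt n$-Lipschitz and has mean at least $n\sqrt{2/\pi}-\sqrt{nk}$ [22]. It is therefore at least $n/2$ except with probability $e^{-cn}$. There are at most $e^{7k\ln\Lambda}$ supports, and $k\ln\Lambda/n$ is small for large $A_0$.

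By duality, property 3 implies that for every $\tau\in[-2\pi,2\pi]^I$ there is a vector $v(\tau)$ supported on $B$ with
$$w_a\cdot v(\tau)=\tau_a\quad(a\in I),\qquad|v(\tau)|_\infty\le4\pi\sqrt{Nk}/n\le\eta/2 .$$

Draw $\boldsymbol s$ from $Q$. Let $\bar{\boldsymbol s}$ equal $\boldsymbol s$ outside $B$ and $\mu$ on $B$. For $a\in I$, choose $t_a\in[0,2\pi)$ so that $\zeta_ae^{i(w_a\cdot\bar{\boldsymbol s}+t_a)}=1$. Set $\tau_a=t_a-2\pi$ with probability $t_a/2\pi$, and $\tau_a=t_a$ otherwise. Given $\boldsymbol s$, the vector $\tau$ has mean zero. Hence
$$v'=v(\tau)-\langle v(\tau)|\boldsymbol s\rangle$$
has conditional mean zero, still satisfies $w_a\cdot v'=\tau_a$, and has $|v'|_\infty\le\eta$.

Redraw the neurons in $B$ independently with means $\mu_j+v'_j$, which is possible because $|\mu_j|\le1-\eta$. Call the resulting distribution $R$. It lies in $\mathcal Q$. It agrees with $Q$ outside $B$, so $S[R]\ge S[Q]-n\ln2$.

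For $a\in I$, the conditional mean of $\varphi_a$ has the required phase, and its conditional variance is at most $2n/N$. Using $\cos x\ge1-x^2/2$,
$$\mathrm{Re}\,\zeta_a\langle f_a\rangle_R\ge1-n/N\ge1-\eta/5.$$
Finally, the new state is within Euclidean distance $2\sqrt n$ of $\boldsymbol s$. Property 1 gives $|\langle f\rangle_R-\langle f\rangle_Q|_2\le8\sqrt{\bar\alpha n}\le12\sqrt{\bar\alpha N}/\Lambda$. ∎
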